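# Congregation under Arbitrary Implications: Sharp Bounds on Worst-Case Adversarial Knowledge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Before releasing a bucketized table, a data owner needs to know how confident an adversary with bounded external knowledge can become. Under the random worlds assumption, Chen, LeFevre and Ramakrishnan proved that the worst case *congregates*: the individuals in each kind of knowledge can be taken from a single group. Their theorem covers one form of relationship between individuals, namely "if $v$ has the target value, so does the target."

In this paper, we extend the theorem to $m$ implications with arbitrary consequents, whose antecedents use any fixed set of $d$ sensitive values containing the target value. The earlier theorem is the case $d=1$, and the implication language of Martin et al. is the other extreme. For set- and multiset-valued attributes, one group still suffices. For single-valued attributes, all but $d-1$ of the related individuals can be taken from one group, and at most $\lfloor\log_2(m+1)\rfloor$ groups are needed. Both bounds are sharp, the second when $d$ is unrestricted. As a consequence, safety against $m$ arbitrary implications can be checked for any target value with $O(m^2\log m)$ arithmetic operations per group. The previous bound was $O(m^3)$, and it applied only to the maximum over all target values.

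## 1. INTRODUCTION

A common way to publish personal data is to partition the individuals into groups and release only the multiset of sensitive values in each group. An adversary can combine such a release with facts learned elsewhere. The data owner cannot know these facts, so she bounds their number and guards against the worst choice [3, 9].

Chen, LeFevre and Ramakrishnan [3, 4] count three kinds of facts: $\ell$ about the target, $k$ about other individuals, and $m$ relationships. Their main theorem [3, Theorem 1] says that, in some worst case, the $k$ individuals share a group and the $m$ related individuals share a group. This reduces safety checking to five statistics. However, every relationship must concern the target value alone. Martin et al. [9] allow arbitrary implications, but their algorithm searches over all ways of spreading the implications across groups. Chen et al. observe that this richer language lacks the congregation property.

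A second value is already enough to lose the property. Consider the following release, in which each individual has one disease.

| | AIDS | Hepatitis | Flu |
|---|---|---|---|
| Group 1 (Tom, Ann, …) | 50 | 0 | 50 |
| Group 2 (Bob, …) | 35 | 45 | 20 |

Suppose the adversary may know three implications whose antecedents concern AIDS or Hepatitis. He might know that Tom has AIDS if Ann has AIDS, if Bob has AIDS, or if Bob has Hepatitis. His confidence that Tom has AIDS is then $495/544\approx0.910$. If the related individuals must share a group, he cannot exceed $55/61\approx0.902$ for any target (Section 6.1). We determine how widely the worst case can be forced to spread.

### 1.1 Contributions & Organization

Sections 2 and 3 give the framework and related work. Section 4 defines a knowledge expression that contains those of [3] and [9]. It has one new parameter, the number $d$ of values allowed in the antecedents of relationships. Our contributions are as follows.

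1. In Sections 5 and 6, we prove a congregation theorem for all $\ell,k,m,d$. The $k$ individuals congregate in one group. For set- and multiset-valued attributes, so do the related individuals. For single-valued attributes, all but $d-1$ of them do, and they occupy at most $\kappa(d,m)$ groups. Here $\kappa(d,m)$ is the largest support of a vertex of certain partition polytopes.
2. In Section 5.3, we derive a single-scan, value-centric checking algorithm. Its cost per group is linear in $m$ for fixed $d$, and $O(m^2\log m+m\ell)$ in general.
3. In Section 7, we show that neither $d-1$ nor $\kappa(d,m)$ can be lowered as a bound for all thresholds up to $m$ (with $m\ge d^2-1$ for the former), even when $\ell=k=0$. For the language of [9], the exact number of groups is $\lfloor\log_2(m+1)\rfloor$.

## 2. THEORETICAL FRAMEWORK

We use the model of [3].

**Release candidate:** A release candidate is $\mathbf D^*=\{(G_1,X_1),\dots,(G_B,X_B)\}$. The $G_f$ are disjoint sets of individuals, and $X_f$ is the multiset of sensitive values of *QI-group* $f$. Let $n_f=|G_f|$. Let $\#x_f$ be the multiplicity of $x$ in $X_f$, and let $\#R_f=\sum_{x\in R}\#x_f$ for a set $R$ of values. We omit the subscript when the group is clear. We write $x\in w[S]$ if individual $w$ has value $x$, and $[E]$ for the indicator of a condition $E$.

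**Reconstruction:** Probabilities refer to a random reconstruction of $\mathbf D^*$, independent across QI-groups. There are three cases.

- **SVPI** (single value per individual): $G_f$ is matched uniformly at random with the occurrences in $X_f$.
- **MVPI-Set** (multiple values per individual): independently for each $x$, a uniformly random subset of $\#x_f$ individuals receives $x$.
- **MVPI-Multiset:** each occurrence independently goes to a uniformly random individual of $G_f$.

**External knowledge:** A *ground expression* is any statement that is true or false in each reconstruction. An adversary who knows $K$ has *confidence* $\Pr(\sigma\in t[S]\mid K)$ that the target $t$ has the target value $\sigma$. We fix $\sigma$ and assume that it occurs in $\mathbf D^*$.

## 3. DESIDERATA & RELATED WORK

We want a quantification of knowledge with three properties.

1. **Expressive:** It allows both facts about individuals and arbitrary implications.
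2. **Value-centric:** The risk can be computed for each target value, including rare ones.
3. **Congregated:** Some worst case involves few QI-groups.

Martin et al. [9] treat arbitrary implications in the SVPI case. They compute the largest confidence over all target values in time $O(Bm^3)$. Their language has no separate budget for known values, and their algorithm takes the target value to be the most frequent one in its group. Chen et al. [3, 4] obtain properties 2 and 3 in all three cases by restricting the implications. They show that neither language practically expresses the other. Later work changes the adversary's prior distribution [7, 8, 11]. We keep the random worlds prior.

We use several ideas from these papers. Lemma 1 is due to Martin et al., and Proposition 3 is essentially the formula in their Lemma 12. Using convexity to move a budget into one group is the method of Chen et al., which Lemma 4 and Section 6.2 adapt. Proposition 1 is also known. For part (a), see Shlyk [10] and the exchange argument of Eisenbrand and Shmonin [6]; recent bounds of this kind are in [1]. Part (b) is the classical periodicity argument for knapsack problems [2].

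With several values, the adversary's gain from a group need not be convex in the number of implications spent there, so the argument of [3] does not apply. Our main new step is that the gain is convex in the *numbers of individuals who share each set of antecedent values* (Lemma 3). This places the worst case at a vertex of a partition polytope. Conversely, we show that every vertex can be forced (Theorem 4).

## 4. MULTIDIMENSIONAL PRIVACY WITH IMPLICATIONS

### 4.1 Knowledge and Breach Probability

Fix a set $\Sigma$ of $d$ sensitive values with $\sigma\in\Sigma$, and integers $\ell,k\ge0$ and $m\ge1$.

**Definition: $\mathscr L_{t,\sigma}(\ell,k,m;\Sigma)$.** *A grounding consists of a target $t$ and a conjunction of:*

- *at most $\ell$ implications $x\in t[S]\to\sigma\in t[S]$, with $x$ arbitrary;*
- *at most $k$ literals about individuals $u_i\ne t$, of the form $y_i\in u_i[S]$ in the SVPI case and $\sigma\notin u_i[S]$ in the MVPI cases;*
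- *at most $m$ implications $x_i\in v_i[S]\to\varphi_i$, where $x_i\in\Sigma$, $v_i$ differs from every $u_j$, and $\varphi_i$ is any ground expression.*

*The $u_i$ are the **known** individuals. The $v_i$ other than $t$ are the **linked** individuals.*

As in [3], the condition $v_i\ne u_j$ prevents a given literal from triggering an implication by itself.

**Definition: Breach probability.** *$BP$ is the largest confidence over all groundings of positive probability. A grounding that attains it is a worst case. $\mathbf D^*$ is safe at confidence threshold $c$ if $BP<c$.*

### 4.2 Comparisons

Lemma 1 below shows that every $\varphi_i$ may be taken to be $\sigma\in t[S]$. Thus, for $\Sigma=\{\sigma\}$, $BP$ is the breach probability of [3]. (In the SVPI case, $x\in t[S]\to\sigma\in t[S]$ is equivalent to $x\notin t[S]$ for $x\ne\sigma$.)

A basic implication of [9] has the form $(A_1\wedge\dots\wedge A_j)\to\psi$, with atoms $A_i$ and a disjunction of atoms $\psi$. It can be written $A_1\to\varphi$. Thus, when $\ell=k=0$ and $\Sigma$ is the whole domain, $BP$ is the maximum disclosure of [9] for the specific value $\sigma$.

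## 5. CONGREGATION & EFFICIENT CHECKING

### 5.1 The Negated Ratio

**Definition: Attack.** *An attack consists of a target $t$, a conjunction $U$ of at most $k$ literals as above with $\Pr(\sigma\in t[S]\wedge U)>0$, and a set of values $R_w$, called a **row**, for each individual $w$ who is not known. We require $\sigma\in R_t$, $|R_t\setminus\Sigma|\le\ell$, and $R_w\subseteq\Sigma$ for $w\ne t$. The target's row costs $\max\{0,|R_t|-1-\ell\}$, every other row costs its size, and the total cost is at most $m$.*

An individual $w\neq t$ is linked if $R_w\ne\emptyset$. Note that the target's row costs at most $d-1$. Let $Z$ be the event that nobody has a value in his own row. The *negated ratio* of the attack is
$$NR=\frac{\Pr(Z\mid U)}{\Pr(\sigma\in t[S]\mid U)}.$$
An attack is *optimal* if it attains the minimum ratio, $minNR$.

**Lemma 1** (after [9]). *Every grounding of positive confidence yields an attack with the same known and linked individuals, such that the confidence is at most $1/(1+NR)$. Every attack arises in this way, with equality, from a grounding whose consequents are all $\sigma\in t[S]$. Hence $BP=1/(1+minNR)$.*

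**Proof:** Let $A$ be the event $\sigma\in t[S]$. Given a grounding $K$, let $R_w$ consist of the values in the antecedents about $w$, and add $\sigma$ to $R_t$. The budget conditions hold. Now $K\wedge A$ implies $U\wedge A$, and $U\wedge Z$ implies $K\wedge\neg A$. Thus $\Pr(K\wedge\neg A)/\Pr(K\wedge A)\ge NR$.

Conversely, given an attack, write $x\in w[S]\to A$ for each $x\in R_w$ with $(w,x)\ne(t,\sigma)$. Charge as many of the target's implications as possible to $\ell$, beginning with the values outside $\Sigma$. At most $m$ implications remain. The conjunction with $U$ is equivalent to $U\wedge(A\vee Z)$, which gives equality. ❑

### 5.2 The Congregation Theorem

**Definition: $P(d,m)$ and $\kappa(d,m)$.** *$P(d,m)$ is the convex hull of the vectors $z\in\mathbb Z_{\ge0}^d$ with $\sum_j jz_j=m$. Such a vector is a partition of $m$ with $z_j$ parts of size $j$. The number $\kappa(d,m)$ is the largest number of nonzero coordinates of a vertex of $P(d,m')$, over all $m'\le m$.*

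**Proposition 1.** *(a) $\kappa(d,m)\le\log_2(m+1)$, and*
$$\kappa(d,m)\le\min\{\log_2(d^2+1),\ \log_2(d\log_2(d^2+1)+1)\}.$$
*(b) In a vertex of $P(d,m')$, all but at most $d-1$ parts have the same size.*

All propositions are proved in Appendix A1.

**Theorem 1.** *For every $\mathbf D^*$, every $\Sigma\ni\sigma$ of size $d$, and every $(\ell,k,m)$, there is an optimal attack, and hence a worst case, with the following properties.*

*(a) All known individuals are in one QI-group.*

*(b) In the MVPI-Set and MVPI-Multiset cases, all linked individuals are in one QI-group.*

*(c) In the SVPI case, all but at most $d-1$ linked individuals are in one QI-group, and the linked individuals occupy at most $\kappa(d,m)$ QI-groups.*

For $d=1$, this is Theorem 1 of [3]. The proof is in Section 6.

### 5.3 Sufficient Statistics

By independence, $NR$ is a product of one factor for each QI-group. Let $T(f,q,h)$ be the least factor of group $f$ when it contains the target, at most $h$ known individuals, and rows of total cost at most $q$. It is $\infty$ if $\sigma$ does not occur in $f$. Let $V(f,q,h)$ be the corresponding minimum when $f$ does not contain the target.

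Let $\delta=\min\{d,m\}$. In the SVPI case, set
$$Q=\{q\in\{0,\dots,m\}: q<d^2\text{ or }q>m-d^2\},\qquad r=1+\lfloor2\log_2(\delta+1)\rfloor .$$
In the MVPI cases, set $Q=\{0,m\}$ and $r=2$. For each $q\in Q$ and $h\in\{0,k\}$, *retain* the $r$ smallest entries $T(f,q,h)$ and the $r$ smallest entries $V(f,q,h)$, with their group indices. If $B<r$, retain them all.

**Theorem 2.** *$minNR$ is the least product of retained entries from distinct QI-groups such that exactly one is a $T$-entry, the $q$'s sum to at most $m$, and the $h$'s sum to at most $k$.*

**Proof:** Every finite product of this kind is the ratio of an attack. Conversely, take the attack of Theorem 1. If the known individuals are in a group without nonempty rows, drop them. By Proposition 1(a), the attack then involves at most $r$ groups, including the target's.

In the SVPI case, the rows outside the main group of linked individuals cost at most $d(d-1)+(d-1)<d^2$ in total. Give the main group all the remaining budget; if nobody is linked, use the target's group. Every budget is now in $Q$. In the MVPI cases, the attack constructed in Section 6.2 has all of its cost in one group, so the same holds.

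Thus $minNR$ is a product of at most $r$ entries of the required form. If one of them is not retained, then one of the $r$ retained entries with the same parameters belongs to a group not used by the other factors. Substituting it does not increase the product. Repeat until all factors are retained. ❑

**Theorem 3.** *Given the sorted histogram of each QI-group, $BP$ can be computed in one scan, keeping $O(|Q|r)$ statistics between groups. In the SVPI case, the number of arithmetic operations per group is*
$$O\big(m\min\{m,d^3\}\log(2\delta)+m\min\{d,\ell\}\big).$$
*In the MVPI cases it is $O(m+\ell)$, counting a power as one operation. These bounds exclude reading the histogram.*

The algorithm is in Appendix A2. For fixed $d$, the number of statistics is constant and the cost is linear in $m$, as in [3].

**Comparison:** In the setting of [9], $V$ does not depend on $\sigma$, and the best target value in a group is its most frequent one [9, Section 3.3.2]. Evaluating $T$ with that value in each group gives the maximum disclosure in $O(Bm^2\log m)$ operations, in place of $O(Bm^3)$.

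## 6. CASE-SPECIFIC FORMULAS & PROOF

### 6.1 Case of Single Value per Individual

In the next two propositions, $n$ individuals are matched uniformly with $n$ occurrences, and $Z$ is the event that each avoids his row.

**Proposition 2.** *Replacing the rows $R,R'$ of two individuals by $R\cup R'$ and $R\cap R'$ does not increase $\Pr(Z)$.*

**Proposition 3.** *If the nonempty rows are $R_0\supseteq R_1\supseteq\cdots$, then $\Pr(Z)=\prod_i\max\{0,n-i-\#R_i\}/(n-i)$.*

It is convenient to describe nested rows without first asking whether a group is large enough to hold them.

**Definition: Layout.** *A layout consists of a group $g$ containing $\sigma$, integers $k_f\ge0$ with $\sum_fk_f\le k$, and for each $f$ a possibly empty chain $R_{f,0}\supseteq R_{f,1}\supseteq\cdots$ of nonempty sets of values occurring in $f$. The row $R_{g,0}$ is the target's, and all other rows are linked. The rows obey the membership and cost conditions of an attack.*

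The *slack* of row $R_{f,i}$ is $n_f-k_f-i-\#R_{f,i}$. Call the instance *degenerate* if some layout has a slack that is not positive. Otherwise, define the *value* of a layout as
$$\rho=\frac{n_g-k_g}{\#\sigma_g}\prod_f\prod_i\frac{n_f-k_f-i-\#R_{f,i}}{n_f-k_f-i}.\tag{1}$$

**Lemma 2.** *(a) In a degenerate instance, there is an attack with $NR=0$ whose known and linked individuals are all in one QI-group.*

*(b) Otherwise, every layout is realized by an attack with the same rows, at most $k_f$ known individuals in each group $f$, and $NR=\rho$. Conversely, every attack yields a layout with $\rho\le NR$ and no more linked rows in any group.*

**Proof:** (a) Let $R_{f,i}$ be the first row of some chain with nonpositive slack. Keep only rows $0,\dots,i$ of this chain. If $f\ne g$, give the target the row $\{\sigma\}$. Make $\min\{k_f,n_f-\#R_{f,0}\}$ individuals of $f$ known, with values outside $R_{f,0}$.

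With this number of known individuals, the slack of row $i$ is exactly zero. For $i=0$ this is immediate. For $i>0$ the number is $k_f$, and slacks drop by at most one from each row to the next. Hence $i+\#R_{f,i}\ge i+1$ individuals remain to carry the rows, and Proposition 3 gives $\Pr(Z\mid U)=0$. No known individual in $g$ has $\sigma$, so the target can have $\sigma$.

(b) Consider a group with a nonempty chain. Since its first slack is positive, we can give $k_f$ known individuals values outside $R_{f,0}$. Since its last slack is positive, enough individuals remain to carry the rows. Use no known individuals in the other groups. Proposition 3 gives $NR=\rho$.

Conversely, take an attack with $k_f$ known individuals in group $f$. Given $U$, the other individuals of $f$ are matched uniformly with the remaining occurrences. Delete from each row the values that do not occur in its group. Apply Proposition 2 to the target and each linked individual of his group in turn, giving the union to the target. This leaves $R_t\setminus\Sigma$ unchanged and does not raise the total cost.

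Next, apply Proposition 2 to incomparable linked rows within a group for as long as possible. This ends, because $\sum_w|R_w|^2$ strictly increases. The rows now form a layout, and neither $NR$ nor the number of linked rows in any group has increased. The counts remaining after conditioning on $U$ are at most the original counts. So the numerator of $NR$ is at least the double product in (1), and its denominator is at most $\#\sigma_g/(n_g-k_g)$. ❑

The *type* of a linked row is the pair $(f,R)$ of its group and its set of values.

**Lemma 3.** *In a nondegenerate instance, the linked rows of any layout can be replaced, without increasing $\rho$, by rows of types already present and of the same total size $m'$, such that:*

- *linked rows of equal size have the same type;*
- *the sizes of the linked rows form a vertex of $P(d,m')$.*

**Proof:** Fix $g$, the target's row and the $k_f$. Consider all nonnegative integer vectors $\mu$, indexed by the types present, with $\sum_{(f,R)}|R|\,\mu_{(f,R)}=m'$. The types in each group are nested. Hence each $\mu$ defines a layout with $\mu_{(f,R)}$ rows of type $(f,R)$. Let $H$ be the convex hull of these vectors. We show that $-\log\rho$ extends to a convex function on $H$.

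Fix a group $f$. Let its types have the sets $C_1\subsetneq C_2\subsetneq\cdots$, and put $C_0=\emptyset$ and $y=n_f-k_f-[f=g]$. The number of linked rows of $f$ containing $C_j$ is
$$N_j=\sum_{j'\ge j}\mu_{(f,C_{j'})},$$
which is linear in $\mu$. Number the linked rows of $f$ from $0$. Row $i$ contains $C_j$ exactly when $i<N_j$. By telescoping each factor of (1), these rows contribute $\sum_j\psi_j(N_j)$ to $-\log\rho$, where
$$\psi_j(N)=\sum_{i=0}^{N-1}\log\frac{y-i-\#C_{j-1}}{y-i-\#C_j}=\sum_{i=0}^{N-1}\log\left(1+\frac{\#C_j-\#C_{j-1}}{y-i-\#C_j}\right).$$
For $i<\max_HN_j$, the denominator $y-i-\#C_j$ is at least a slack of some layout, so it is positive. The summands increase with $i$. Therefore the piecewise linear interpolation of $\psi_j$ is convex on $[0,\max_HN_j]$. Summing over $j$ and $f$ gives the required extension.

A convex function on $H$ attains its maximum at a vertex $\mu$, which is an integer vector. Suppose two types $\tau\ne\tau'$ in the support of $\mu$ had the same size. Then $\mu\pm(\mathbf e_\tau-\mathbf e_{\tau'})$ would both lie in $H$, which is impossible at a vertex. So these types have distinct sizes. Indexing them by size identifies the face of $H$ on which all other coordinates vanish with a face of $P(d,m')$. Hence $\mu$ corresponds to a vertex of $P(d,m')$. ❑

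**Lemma 4.** *In a nondegenerate instance with the rows fixed, $\rho$ is minimized by taking $k_f=k$ for a single group $f$.*

**Proof:** A linked row $R$ at position $i$ of group $f$ contributes $\log y-\log(y-\#R)$ to $-\log\rho$, where $y=n_f-k_f-i$. The target's row and the leading factor of (1) together contribute $\log\#\sigma_g-\log(n_g-k_g-\#R_{g,0})$. By nondegeneracy, these terms are defined for $0\le k_f\le k$, and each is convex and increasing in its $k_f$. Their sum is therefore maximized at a nonzero vertex of the simplex $\{k_f\ge0,\ \sum_fk_f\le k\}$. ❑

**Proof of Theorem 1 (SVPI):** Lemma 2(a) settles degenerate instances. Otherwise, take a layout of minimum value and apply Lemma 3 and then Lemma 4. By Lemma 2(b), the result is realized by an optimal attack, and its known individuals are in one group. Its linked rows have at most $\kappa(d,m)$ types, so they occupy at most that many groups. By Proposition 1(b), all but at most $d-1$ of them have the same size, and hence lie in the same group. ❑

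**Example:** For the table in Section 1, the attack on Tom has $\rho=\frac{49}{99}\cdot\frac{20}{100}=\frac{49}{495}$. Suppose instead that the linked rows share a group. With the target in group 1, the least value of (1) is $\frac{20}{100}\cdot\frac{54}{99}=\frac6{55}$. With the target in group 2, it is $\frac{20}{35}\cdot\frac{19}{99}>\frac6{55}$.

### 6.2 Case of Multiple Values per Individual

A *cell* is a pair $(f,x)$ with $\nu=\#x_f>0$. Cells are reconstructed independently. The *capacity* of a cell is the largest number of individuals of $f$ who can lack $x$. It equals $n_f-\nu$ in the Set case and $n_f-1$ in the Multiset case. If the occurrences are distributed among $y$ individuals, a given one lacks $x$ with probability
$$\alpha_{f,x}(y)=1-\nu/y\quad\text{(Set)},\qquad\alpha_{f,x}(y)=(1-1/y)^\nu\quad\text{(Multiset)}.$$
Conditioning on this event leaves the same model on $y-1$ individuals.

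Here a *layout* consists of:

- a group $g$ and a set $R\ni\sigma$ of at most $\ell+1$ values occurring in $g$;
- integers $k_f\ge0$ for the groups containing $\sigma$, with sum at most $k$;
- integers $m_{f,x}\ge0$ for the cells with $x\in\Sigma$, with sum at most $m$.

All other $k_f$ and $m_{f,x}$ are zero. Put $N_{f,x}=m_{f,x}+[f=g,\ x\in R]$. The *load* of a cell is $N_{f,x}+k_f[x=\sigma]$.

Every attack gives a layout in which $N_{f,x}$ counts the rows of group $f$ containing $x$. To obtain it, drop values absent from their groups and known individuals in groups without $\sigma$. Then let $R$ consist of $\sigma$ and the target's values charged to $\ell$. If no load exceeds its capacity, the ratio of the attack is
$$\rho=\frac1{1-\alpha_{g,\sigma}(n_g-k_g)}\prod_{(f,x)}\ \prod_{i=0}^{N_{f,x}-1}\alpha_{f,x}\big(n_f-k_f[x=\sigma]-i\big).\tag{2}$$

**Proof of Theorem 1 (MVPI):**

**Overloaded cells:** Suppose some layout overloads a cell $(f,x)$ of capacity $b$. Note that $b+1\le n_f$. If $x\ne\sigma$, use no known individuals and put $x$ in the rows of $b+1$ individuals of $f$, including $t$ if $f=g$ and $x\in R$. If $x=\sigma$, then $b\le k+m$. Choose $b+1$ individuals of $f$. Make one of them the target, make $\min\{k,b\}$ of them known, and give the rest the row $\{\sigma\}$. In both cases we obtain an attack with $NR=0$ whose cost, known individuals and linked individuals are all in $f$.

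From now on, assume that no layout overloads a cell. Take a layout minimizing (2).

**Congregation of the linked individuals:** Each function $-\log\alpha_{f,x}(y)$ is positive, decreasing and convex in $y$. Because it is positive and decreasing, the contribution of a cell to $-\log\rho$ is increasing and convex in $m_{f,x}$. We may therefore put the whole budget $m$ in one cell.

**Congregation of the known individuals:** Now fix the $m_{f,x}$. Combine the leading factor of (2) with the factor $i=0$ of the cell $(g,\sigma)$. With $y=n_g-k_g$ and $\nu=\#\sigma_g$, their contribution to $-\log\rho$ is
$$\log\frac{\nu}{y-\nu}\quad\text{(Set)},\qquad\log\sum_{j=1}^{\nu}\binom\nu j(y-1)^{-j}\quad\text{(Multiset)}.$$
Both are decreasing and convex in $y$; for the second, recall that a sum of log-convex functions is log-convex. Every other term is of the form $-\log\alpha_{f,x}$. Thus $-\log\rho$ is convex and nondecreasing in the $k_f$, and we may put the whole budget $k$ in one group.

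**Realization:** Since no layout overloads a cell, every group containing $\sigma$ has more than $1+k+m$ individuals. Every group containing a value of $\Sigma$ has more than $m$. So the final layout can be realized with distinct target, known and linked individuals, and the resulting attack is optimal. ❑

## 7. LOWER BOUNDS

In this section, we consider the SVPI case with $\ell=k=0$. We first show that a histogram can encode arbitrary profits for the row sizes.

**Proposition 4.** *There is an absolute constant $C$ with the following property. Let $\pi:\{1,\dots,D\}\to[0,1]$, $0<p\le1/D$, $\eta=p^2/8$ and $n\ge C(m+p^{-2})$. Then there is a QI-group with $n$ individuals and $O(1/p)$ distinct values, of which $x_1,\dots,x_D$ are the most frequent in this order, such that for $1\le j\le D$ and $0\le i\le m$,*
$$-\log\frac{n-i-\#\{x_1,\dots,x_j\}}{n-i}=pj+\eta\pi(j)+O(m/n).$$
*In particular, the numerator is positive.*

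**Theorem 4.** *Let $z$ be a vertex of $P(d,m)$. There are an SVPI release candidate and a set $\Sigma\ni\sigma$ of size $d$ such that every worst case for threshold $(0,0,m)$ has at least $z_j$ linked individuals in QI-group $j$, for every $j$ with $z_j>0$. If $d>m$, this remains true when $\Sigma$ is enlarged to the whole domain.*

**Proof:** Choose $\pi$ so that $z$ uniquely maximizes $\sum_j\pi(j)z_j$ on $P(d,m)$. By adding a multiple of $j$ to $\pi(j)$ and rescaling, we may assume $0<\pi(j)\le1$.

Let $D=\min\{d,m+1\}$. For $f=1,\dots,D$, build group $f$ by Proposition 4 from the profits $\pi_f(j)=\pi(j)[j=f]$, using the same $p$, $n$ and $x_1,\dots,x_D$. Let $\sigma=x_1$. Let $\Sigma$ consist of $x_1,\dots,x_D$ and $d-D$ unused values. Choose $p$ so small that
$$\log\frac{1-e^{-p-\eta\pi(1)}}{1-e^{-p}}>\eta(m+1).\tag{3}$$
This is possible because the left side is asymptotic to $\eta\pi(1)/p$ as $p\to0$.

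Every row has size at most $D$, even if $d>m$ and $\Sigma$ is enlarged. Hence the instance is nondegenerate. The *shape* of a layout consists of the target's group, the size of the target's row, and the sizes of the linked rows in each group. The sizes sum to at most $m+1$. For a given shape, $\rho$ is least when each row of size $j$ is $\{x_1,\dots,x_j\}$. As $n\to\infty$, the corresponding $-\log\rho$ tends to
$$\log\big(1-e^{-p-\eta\pi_g(1)}\big)+\sum_{\text{rows}}\big(pj+\eta\pi_f(j)\big),\tag{4}$$
where $j$ and $f$ are the size and group of the row, and the target's row is included.

We maximize (4) without requiring the target's row to be the largest in its group. Any maximizer has the following properties.

1. The sizes sum to $m+1$, since otherwise a row of size 1 could be added.
2. The target is in group 1. This follows from (3), because the terms $\eta\pi_f(j)$ sum to a number in $[0,\eta(m+1)]$.
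3. Each linked row of size $j$ is in group $j$, since moving it there gains $\eta\pi(j)$.
4. The target's row has size 1. If it had size $j>1$, we would gain by shrinking it to size 1 and adding a linked row of size $j-1$ in group $j-1$.
5. The linked sizes form the partition $z$, by the choice of $\pi$.

These properties determine a single shape, and it is the shape of a layout. There are finitely many shapes, so for large $n$ every layout of minimum value has this shape. By Lemmas 1 and 2(b), every worst case yields such a layout without increasing the number of linked individuals in any group. ❑

**Corollary.** *In the SVPI case with $\ell=k=0$, the following hold for suitable release candidates.*

*(a) For all $d$ and $m$, the linked individuals must occupy $\kappa(d,m)$ QI-groups at some threshold $m'\le m$.*

*(b) For the language of [9] and every $m$, they must occupy $\lfloor\log_2(m+1)\rfloor$ QI-groups.*

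*(c) For every $d$, they must occupy $1+\lfloor\log_2d\rfloor$ QI-groups for some $m$.*

*(d) For $d\ge2$ and $m=d^2-1$, every QI-group misses at least $d-1$ of them.*

**Proof:** Part (a) is immediate. For the others, fix a set of allowed part sizes, which defines a face of $P(d,m)$. The lexicographically greatest partition in this face, comparing larger sizes first, is a vertex.

For (b), take $d=m+1$ and $s=\lfloor\log_2(m+1)\rfloor$. Allow the sizes $2^i$ for $0\le i\le s-2$, and the size $m-2^{s-1}+1$. These sum to $m$, and each exceeds the sum of the smaller ones. So the vertex uses each once. For (c), take $s=1+\lfloor\log_2d\rfloor$, $m=2^s-1$ and the sizes $1,2,\dots,2^{s-1}$. For (d), allow the sizes $1$ and $d$, which gives $z_1=z_d=d-1$. ❑

The same construction limits further improvement of Theorem 3.

**Theorem 5.** *Unbounded knapsack with capacity $m+1$ and integer profits in $[0,W]$ reduces, in time linear in $m$ and the number of items up to a factor $\operatorname{polylog}(mW)$, to computing $minNR$ within a factor $1+1/n$. The instance is one SVPI QI-group of $n=O(m^4W)$ individuals, given as a histogram with $O(m)$ entries. The threshold is $(0,0,m)$ and $\Sigma$ is the whole domain.*

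**Proof:** Let $W\pi(j)$ be the largest profit of an item of weight at most $j$, or zero if there is none. The knapsack optimum $OPT$ is the largest sum of $W\pi(j)$ over the parts of a partition of $m+1$. Apply Proposition 4 with $D=m+1$ and $p=1/D$, and let $\sigma=x_1$. An optimal layout has total size $m+1$, and its rows may be taken to be of the form $\{x_1,\dots,x_j\}$. Every partition of $m+1$ gives a layout of this form. Hence
$$-\log minNR=\log(\#\sigma/n)+1+\eta\,OPT/W+O(m^2/n).$$
Since $\eta=1/(8(m+1)^2)$, rounding recovers $OPT$ when $n$ is a large enough constant times $m^4W$. ❑

Thus an $O(m^{2-\varepsilon}\operatorname{polylog}n)$-time algorithm for one histogram would give a truly subquadratic algorithm for unbounded knapsack. By [5, Theorem 2], it would also give one for $(\min,+)$-convolution.

## 8. CONCLUSIONS & FUTURE WORK

We extended the congregation theorem of [3] to implications with arbitrary consequents. One-group congregation survives for known individuals, and for linked individuals when the attribute is set- or multiset-valued. In the single-valued case, it is replaced by the sharp bounds $d-1$ and $\kappa(d,m)$. Two questions remain.

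- **A closed form in $d$:** We have $1+\lfloor\log_2d\rfloor\le\max_m\kappa(d,m)\le\log_2d+\log_2\log_2d+O(1)$, but we have not determined the lower-order term. By Theorems 1 and 4, this is purely a question about partition polytopes.
- **Other priors:** Our proofs use the symmetry of individuals within a QI-group. We do not know what form of congregation holds for priors such as those in [7, 8].

## 9. REFERENCES

[1] Aliev, I., Averkov, G., Jones, W., and Oertel, T. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579, 2026.

[2] Gilmore, P.C., and Gomory, R.E. The theory and computation of knapsack functions. *Operations Research*, 14(6), 1966.

[3] Chen, B.-C., LeFevre, K., and Ramakrishnan, R. Privacy skyline: Privacy with multidimensional adversarial knowledge. *VLDB*, 2007. Extended version: University of Wisconsin Technical Report 1596.

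[4] Chen, B.-C., LeFevre, K., and Ramakrishnan, R. Adversarial-knowledge dimensions in data privacy. *VLDB Journal*, 18(2), 2009.

[5] Cygan, M., Mucha, M., Węgrzycki, K., and Włodarczyk, M. On problems equivalent to (min,+)-convolution. *ICALP*, 2017. arXiv:1702.07669.

[6] Eisenbrand, F., and Shmonin, G. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5), 2006.

[7] Kifer, D. Attacks on privacy and deFinetti's theorem. *SIGMOD*, 2009.

[8] Li, T., Li, N., and Zhang, J. Modeling and integrating background knowledge in data anonymization. *ICDE*, 2009.

[9] Martin, D., Kifer, D., Machanavajjhala, A., Gehrke, J., and Halpern, J. Worst-case background knowledge for privacy-preserving data publishing. *ICDE*, 2007. arXiv:0705.2787.

[10] Shlyk, V.A. Number of vertices of the polytope of integer partitions and factorization of the partitioned number. arXiv:1805.07989, 2018. (Section 2 recalls the author's earlier results on vertices.)

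[11] Machanavajjhala, A., Gehrke, J., and Götz, M. Data publishing against realistic adversaries. *VLDB*, 2009.

## A. APPENDIX

### A1. Proofs of the Propositions

**Proof of Proposition 1:** Let $z$ be a nonzero vertex of $P(d,m')$, with support $J$ of size $s$.

(a) Suppose distinct sets $I,I'\subseteq J$ had equal sums. Then $z\pm(\mathbf 1_I-\mathbf 1_{I'})$ would both be partitions of $m'$, and $z$ would not be a vertex. So the $2^s$ subset sums are distinct, which gives $2^s\le m'+1$ and $2^s\le sd+1$. Since $s\le d$, we get $s\le\log_2(d^2+1)$. Substituting this into $2^s\le sd+1$ gives the last bound.

(b) Let $z$ uniquely maximize $\sum_j\pi(j)z_j$, and choose $j^*\in J$ maximizing $\pi(j)/j$. Suppose at least $j^*$ parts have sizes other than $j^*$. By the pigeonhole principle on prefix sums, a nonempty collection of these parts has a sum divisible by $j^*$. Replacing it by parts of size $j^*$ gives a different partition whose objective is no smaller. This is a contradiction, so there are at most $j^*-1\le d-1$ such parts. ❑

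**Proof of Proposition 2:** Condition on the occurrences assigned to everyone else. Two occurrences remain, with values $x$ and $y$, and their two assignments are equally likely. Let $a$ and $a'$ be the indicators of the complements of $R$ and $R'$. The number of assignments avoiding both rows is $a(x)a'(y)+a'(x)a(y)$. After the replacement it is
$$\min(a,a')(x)\,\max(a,a')(y)+\max(a,a')(x)\,\min(a,a')(y),$$
which is no larger by the rearrangement inequality. ❑

**Proof of Proposition 3:** Suppose the first $i$ individuals avoid their rows. These rows contain $R_i$, so all $\#R_i$ occurrences of values in $R_i$ are among the $n-i$ that remain. The next individual therefore avoids his row with probability $(n-i-\#R_i)/(n-i)$. Multiply these probabilities, stopping if one is zero. ❑

**Proof of Proposition 4:** Put $\pi(0)=0$ and $\gamma(j)=e^{-pj-\eta\pi(j)}$. Then $e^{-2}\le\gamma(j)\le1$ and $\gamma(j-1)-\gamma(j)=\Theta(p)$. For $1\le j<D$,
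$$\gamma(j-1)-2\gamma(j)+\gamma(j+1)\ge2e^{-pj}\left(e^{-\eta}\cosh p-1\right)\ge\frac2e\left(\frac{1+p^2/2}{1+p^2/4}-1\right)\ge\frac{2p^2}{5e}.$$
Let $M_0=n$, and let $M_j$ be any integer within 1 of $n\gamma(j)$. Give $x_j$ the multiplicity $M_{j-1}-M_j$. For large $C$, these multiplicities are $\Theta(np)$ and strictly decreasing. Give the remaining $M_D$ individuals $O(1/p)$ further values, each no more frequent than $x_D$. The fraction in the statement is
$$\frac{M_j-i}{n-i}=\gamma(j)\big(1+O(m/n)\big),$$
which is positive for large $C$. ❑

### A2. Algorithm for Checking Safety

We prove Theorem 3. For each group, we either detect that $BP=1$ or compute the entries needed by Theorem 2.

**Normal form (SVPI):** The proofs of Lemmas 2 and 3 also apply to a single group. So, when all slacks are positive, $T(f,q,h)$ and $V(f,q,h)$ are minima of the factor of $f$ in (1), over chains of cost at most $q$ with $k_f=h$. Moreover, in some minimizing chain all but at most $d-1$ linked rows have a common size $j^*$.

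Order the values of $\Sigma$ occurring in $f$ by decreasing frequency. Let $F_j$ be the set of the first $j$. Let $F'_a$ consist of $\sigma$ and the first $a$ values other than $\sigma$, so that $F_a\subseteq F'_a$. We make the following replacements.

- In a chain without the target, replace each row of size $j$ by $F_j$.
- If the target's row has $a+1$ values in $\Sigma$ and $b$ outside, replace it by $F'_a$ together with the $b$ most frequent values outside $\Sigma$. Replace linked rows of size $a+1$ by $F'_a$, and those of size $j\le a$ by $F_j$.

These replacements preserve nesting, sizes and costs, and they lower no count $\#R$. It therefore suffices to search chains in this form.

**Dynamic program (SVPI):** A state $(i,j,q)$ means that $i$ linked rows have been placed, cost $q$ has been spent, and later rows have size at most $j$. It stores the least factor obtained so far. From such a state, we either decrease $j$ by one, or append $F_j$ and move to $(i+1,j,q+j)$ if $q+j\le m$. States with $j=0$ are final. With prefix sums of the counts, each step takes $O(1)$ operations.

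Without the target, we start at $(0,j,0)$, where $j$ is the smaller of $m$ and the number of values of $\Sigma$ in $f$. With the target, we choose:

- a number $a<\min\{d,\ell+m+1\}$ for which $F'_a$ exists;
- a budget $e$ for the target's row, with $\max\{0,a-\ell\}\le e\le\min\{a,m\}$, taking $b$ as large as possible subject to $b\le\ell+e-a$;
- a number $i\le(m-e)/(a+1)$ of linked rows equal to $F'_a$.

We then start at $(i,\min\{a,m\},e+i(a+1))$. For each $a$ there are at most $2m+1$ choices, which are evaluated incrementally in $i$. The starts therefore take $O(m\delta+m\min\{d,\ell\})$ operations. Each entry is the minimum over the states within its budget.

Every state satisfies $j\le\delta$ and $i\max\{j,1\}\le m$. So there are $O(m\log(2\delta))$ pairs $(i,j)$, each with at most $m+1$ values of $q$. If $d^3<m$, we run the program once for each $j^*\in\{1,\dots,d\}$ and keep only the states with $|q-ij^*|<d^2$. A minimizing chain survives, because its exceptional rows and the target's row contribute at most $(d-1)^2+(d-1)$ to this difference. This gives the stated bound.

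**Degenerate instances (SVPI):** We report $BP=1$ as soon as the program meets a nonpositive slack. This is correct for a chain with the target, by Lemma 2(a). A chain without the target extends to a layout by placing the target, with row $\{\sigma\}$, in another group. If $\sigma$ occurs only in $f$, we instead add $\sigma$ to the first row and make it the target's. Neither step raises the cost or the slack.

Conversely, suppose some layout has a nonpositive slack at a row $R$ of group $f$. Set $k_f=k$, discard the later rows, replace the earlier linked rows by copies of $R$, and pass to the normal form. The slack remains nonpositive. All linked rows now have the same size, so the program explores this chain unless it has already stopped.

**MVPI cases:** Overloading is tested while reading the histogram, by computing the largest possible load of each cell. If there is none, we evaluate (2) for $q\in\{0,m\}$. By Section 6.2, the budget goes to a single cell $(f,x)$.

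If $x\ne\sigma$, we may take $x$ to be the most frequent value $x^*$ of $\Sigma\setminus\{\sigma\}$ in $f$. Indeed, if $f$ contains the target and $x^*\in R$, move the budget to $x^*$. Otherwise, substitute $x^*$ for $x$ throughout the group. Neither change increases (2). Once we decide whether $x^*\in R$, the rest of $R$ is filled greedily by frequency. This leaves a constant number of candidates, each evaluated in $O(m+\ell)$ operations.

**Combining the groups:** Updating the retained lists takes $O(|Q|r)$ operations per group. In the MVPI cases, the minimum in Theorem 2 is over a constant number of products. In the SVPI case, we process the retained groups one at a time. We record the budget spent, whether the target has been placed, and whether the known individuals have been placed. This takes $O(m|Q|r)$ operations, which is within the bound for a single group. ❑
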